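# Optimal Recovery under Arbitrary Missingness in Multi-Index and Two-View Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much any estimator can learn from incomplete high-dimensional data when the number of samples is proportional to the number of parameters. The complete-data likelihood may be that of a generalized linear, multi-index, latent-factor or two-view model. The features need only have bounded fourth moments in every direction, and the prior need not be a product measure. The missingness mechanism is known but otherwise arbitrary, so it may be structured and may depend on the values it hides. We prove that the mutual information is given by a replica formula whose order parameter is the full error covariance matrix. The proof rests on a new central limit theorem for projections of subgaussian vectors, and on a Hamilton–Jacobi comparison that needs no joint convexity. For the regression model behind partial least squares, with independent samples, we obtain the optimal threshold and recovery curves. When the missing design entries cannot be imputed accurately, every estimator meets a ceiling that no signal strength removes. For canonical correlation analysis, we obtain the exact recovery threshold under arbitrary known within-view covariances and an arbitrary distribution of missingness patterns.

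## 1 Introduction

Regression, partial least squares (PLS) and canonical correlation analysis (CCA) all look for a few directions that carry the dependence between two sets of measurements. These measurements are frequently incomplete. Gjølbye et al. (2026) analyzed zero-filled spectral PLS (PLS-SVD) with entries missing completely at random (MCAR). They found that its design-side accuracy tends to a ceiling below one as the signal grows. Their result concerns one estimator, and they leave open structured missingness, several components, and noise in both views. We ask what *any* estimator can recover when the features are dependent and non-Gaussian and entries go missing by an arbitrary mechanism.

For complete data with independent entries, such questions are answered by the replica formula (Barbier et al., 2019). Its proofs rely on the structure of the design, and missingness destroys that structure. Even a Gaussian vector, once masked according to its values and then imputed, is in general neither Gaussian nor coordinatewise independent.

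We show that a bound on fourth moments is enough. For a parameter $w\in\mathbb R^d$ with prior covariance $\Gamma$, the information in $N\asymp d$ incomplete samples is

$$
\inf_{0\preceq S\preceq\Gamma}\ \sup_{h\succeq0}\Big\{N\,i(S)+\mathsf I(w;h^{1/2}w+Z)-\tfrac12\operatorname{Tr}(hS)\Big\}+o(d).
$$

Here $Z$ is standard Gaussian, and $i(S)$ is the information in *one* incomplete sample about a Gaussian parameter with remaining uncertainty $S$. The data distribution and the missingness mechanism enter only through $i$. We make three contributions.

- **Gaussian projections** (Theorem 3.3). A subgaussian vector with concentrated quadratic forms has Gaussian projections along most directions drawn from any law with bounded fourth moments.
- **Information formula** (Theorem 3.4, Corollary 3.5). We prove the formula above and derive Bayes risks from it. To our knowledge it is new even for complete data, since it requires neither Gaussian nor independent features.
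- **Optimal thresholds and ceilings** (Theorems 4.2 and 4.3). We solve the variational problem for two-view regression and locate its transition for CCA.

The results are information-theoretic. They assume independent samples and a known model.

## 2 Related work

**Replica formulas.** Barbier et al. (2019) treat generalized linear models with independent design entries and product priors. Barbier et al. (2018) allow certain correlated designs in the linear model. Aubin et al. (2018) treat multi-index models with independent Gaussian entries, under an additional assumption on their interpolation path. Theorem 3.4 needs no such assumption.

**Two views and missing data.** Ipsen and Hansen (2019) describe homogeneous missingness in PCA as a loss of signal-to-noise ratio. Verchand and Montanari (2024) analyze imputation for logistic regression with independent entries, and compare it with a conjectured Bayes risk. For complete data, Keup and Zdeborová (2024) study optimal multimodal learning, and Zhang and Mondelli (2024) treat correlated noise. Du, Hu and Lepsveridze (2026) find the exact CCA threshold for complete isotropic views, which is a special case of the threshold in Theorem 4.3.

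**Universality.** Gaussian and Gaussian-mixture universality theorems assume a central limit theorem for projections of the features, uniformly over a set of parameters (Montanari and Saeed, 2022; Dandi et al., 2023). We derive the limit theorem we need from the randomness of the posterior. The classical results of Sudakov (1978) and Diaconis and Freedman (1984) concern uniformly random directions, and Jiang, Lee and Vempala (2020) study log-concave ones. Our proof borrows the idea of decoding from little information from Katz and Trevisan (2000). It is also related to the low-complexity gradients of Eldan (2018).

**Hamilton–Jacobi methods.** Mourrat (2021) introduced this approach to inference. Chen, Mourrat and Xia (2022) obtain Hopf formulas for tensor models from a joint convexity property of Gaussian observations. Without that property, Dominguez and Mourrat (2024) obtain a lower bound on the information in sparse block models. Our lower bound follows this line and Lions and Rochet (1986). Our upper bound combines an adaptive path (Barbier and Macris, 2019) with a correlation inequality. Concentration by small perturbations is a standard idea (Montanari, 2008; Barbier, 2021).

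## 3 Theory of optimal recovery with missing data

### 3.1 Problem setup

The parameter $w\in\mathbb R^d$ has a centered prior $\pi$ with covariance $\Gamma$. Given $w$, the complete samples $\chi_1,\dots,\chi_N$ are independent, with density $p_w$ relative to a reference probability measure $P_0$.

Each sample passes through a Markov kernel, the **mechanism**, and we observe only the resulting **record** $\omega_k$. The kernel is known and does not involve $w$. Nothing else is assumed about it. It may delete blocks, censor large values, or hide covariates according to the response.

All objects may depend on $d$. We take $d\to\infty$ with $d/L\le N\le Ld$ for a constant $L$.

**Assumption 3.1 (Prior).** *For all $a\in\mathbb R^d$, $\mathbb E e^{a\cdot w}\le e^{L|a|^2/2}$. Uniformly over 1-Lipschitz functions $g$, $\operatorname{Var}g(w)=o(d)$.*

This holds under a dimension-free log-Sobolev inequality. By concentration in Hamming distance, it also holds for independent bounded coordinates or blocks of bounded size, including discrete ones.

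**Assumption 3.2 (Finitely many indices).** *Let $\bar\pi$ be the equal mixture of $\pi$ and $\mathcal N(0,\Gamma)$, and let $(w,\chi)\sim\bar\pi\otimes P_0$. Then $\mathbb E\,p_w\log^2(e+p_w)\le L$.*

*For each $\epsilon>0$ there are constants $r,K$ with the following property. For all large $d$, there are features $J(\chi)\in\mathbb R^{d\times r}$ and a function $f(\chi,z)\in[1/K,K]$, which is $K$-Lipschitz in $z\in\mathbb R^r$, such that*

$$
\mathbb E\big|p_w(\chi)-f(\chi,J(\chi)^\top w)\big|\le\epsilon,
\qquad
\mathbb E|J(\chi)^\top a|^4\le K|a|^4/d^2\quad\text{for all }a .
$$

This assumption concerns only the complete data. Say that $x\in\mathbb R^D$ has **bounded fourth moments** if $\mathbb E(x\cdot a)^4\le L|a|^4$ for all $a$. The condition is preserved by arbitrary mixtures and by conditional expectations. Appendix F.1 verifies Assumption 3.2 for the following models, with all dimensions proportional.

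1. *Multi-index regression.* The vector $x$ has bounded fourth moments, and $y$ depends on $W^\top x/\sqrt D\in\mathbb R^r$ through a fixed channel. The channel either has finitely many labels with continuous probabilities, or is a Lipschitz function plus Gaussian noise.
2. *Latent factors with noise in all views.* The stacked views equal $Wz/\sqrt D+\mathcal N(0,\Sigma)$. Here $\Sigma^{-1}$ is bounded and $z\in\mathbb R^r$ has a fixed law with finite fourth moment.
3. *Two-view regression and CCA*, as defined in Section 4.

### 3.2 Gaussian projections along arbitrary directions

A new sample sees the posterior only through a few projections. Posteriors can be very irregular, but draws from them are marginally distributed as $\pi$ and are therefore subgaussian. The next theorem needs little more.

**Theorem 3.3 (Gaussian projections).** *Let $w,\xi\in\mathbb R^n$ be independent, with $n\to\infty$, and let $\Sigma$ be the covariance of $w$. Suppose that for all $a$,*

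$$
\mathbb E e^{a\cdot w}\le e^{L|a|^2/2},\qquad \mathbb E(\xi\cdot a)^4\le L|a|^4/n^2,
$$

*and that $\sup_{\|B\|\le1}\mathbb E|w^\top Bw-\operatorname{Tr}B\Sigma|=o(n)$. Then*

$$
\mathbb E_\xi\big|\mathbb E_w e^{\mathrm i\xi\cdot w}-e^{-\xi^\top\Sigma\xi/2}\big|\to0 .
$$

The condition on $\xi$ cannot be reduced to a second-moment bound. A random coordinate vector $\xi$ and a vector $w$ of independent signs would be a counterexample.

### 3.3 The information formula

For $h\succeq0$, let $y_h=h^{1/2}w+Z$ be a Gaussian side observation, and put

$$
\mathcal I_N(h)=\mathsf I(w;\omega_1,\dots,\omega_N,y_h).
$$

The information in the records is $\mathcal I_N(0)$. The function $\mathcal I_0$ depends only on the prior.

For $0\preceq S\preceq\Gamma$, draw $m\sim\mathcal N(0,\Gamma-S)$ and $e\sim\mathcal N(0,S)$ independently. Generate one record $\omega$ with parameter $m+e$. With $\langle h,S\rangle=\operatorname{Tr}(hS)$, define

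$$
i(S)=\mathsf I(e;\omega\mid m),\qquad
\mathcal R(S)=\sup_{h\succeq0}\big\{\mathcal I_0(h)-\tfrac12\langle h,S\rangle\big\},\qquad
\mathcal P(S)=N\,i(S)+\mathcal R(S).
$$

**Theorem 3.4 (Information under arbitrary missingness).** *Under Assumptions 3.1 and 3.2, for every mechanism and uniformly over $0\preceq h_0\preceq I$,*

$$
\mathcal I_N(h_0)=\inf_{0\preceq S\preceq\Gamma}\big\{\mathcal P(S)+\tfrac12\langle h_0,S\rangle\big\}+o(d).
$$

Call a sequence $S$ a **near-minimizer** if $\mathcal P(S)\le\inf\mathcal P+o(d)$. Let $S_\varepsilon$ be the error covariance of the posterior mean given the records and $y_{\varepsilon I}$. As usual, this vanishing side observation fixes symmetries such as a global sign. Every estimator based on the records alone has error covariance at least $S_\varepsilon$.

**Weak recovery** is possible if some unit vector $\hat w$, computed from the records alone, has $\liminf\mathbb E(\hat w\cdot w)^2/d>0$.

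**Corollary 3.5 (Bayes risk).** *Let $\varepsilon\to0$ sufficiently slowly.*

*(a) For $0\preceq B\preceq I$, the risk $\langle B,S_\varepsilon\rangle$ lies, up to $o(d)$, between the values of $\langle B,S\rangle$ at two near-minimizers.*

*(b) The optimal excess log-loss on a new record, $\mathsf I(w;\omega_{N+1}\mid\omega_1,\dots,\omega_N)$, lies, up to $o(1)$, between the values of $i$ at two near-minimizers.*

*(c) Weak recovery is impossible if every near-minimizer has $\operatorname{Tr}(\Gamma-S)=o(d)$. It is possible if $\inf\mathcal P\le\mathcal P(\Gamma)-cd$ for a constant $c>0$.*

Parts (a) and (b) give the exact risks whenever the near-minimizers agree.

### 3.4 Proof outline

We first replace the samples by a Poisson process whose intensity grows with a time $t\in[0,1]$. After a small perturbation of $h$, overlaps between posterior draws concentrate. Theorem 3.3 then shows that one more sample contributes the information $i(S)$, where $S$ is the current error covariance. The mechanism is handled by drawing several completions of the same record. These are dependent, but together they still have bounded fourth moments.

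This gives the approximate equation $\partial_t\mathcal I=N\,i(2\nabla_h\mathcal I)$. The function $i$ need not be convex or concave. However, its gradient is a Fisher information, which is monotone in the semidefinite order. Averaging $\mathcal I$ along the single direction $I$ therefore gives a differential inequality, which yields the upper bound. Concavity in $h$ yields the lower bound.

## 4 Consequences for imputation and two-view learning

### 4.1 What imputation retains

Let $x\in\mathbb R^D$ have bounded fourth moments, and let $o$ be its record. In Sections 4.1 and 4.2, the mechanism producing $o$ may depend on $x$ but not on the response. Define

$$
\hat x=\mathbb E[x\mid o],\qquad \sigma^2=\mathbb E\big[|x-\hat x|^2\mid o\big]/D,\qquad T=\sigma^2+|\hat x|^2/D .
$$

We call the imputation error **diffuse** if

$$
\|\operatorname{Cov}(x\mid o)\|_F=o_P(D)\quad\text{and}\quad |x-\hat x|^2/D=\sigma^2+o_P(1).
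$$

This holds for independent entries that are masked independently, each according to its own value. It also holds for correlated Gaussian entries under any pattern independent of $x$. The condition serves only to make $i$ explicit.

**Proposition 4.1 (Imputation plus noise).** *Consider model 1 with one index, $\Gamma=I$ and diffuse imputation error. Given $o$, let $z_1,z_2,z_3$ be independent centered Gaussians with variances $\hat x^\top(I-S)\hat x/D$, $\hat x^\top S\hat x/D$ and $\sigma^2$. Draw $y$ from the channel at $z_1+z_2+z_3$. Then, uniformly in $S$,*

$$
i(S)=\mathsf I(z_2;y\mid z_1,o)+o(1).
$$

The optimal performance is therefore that of a complete-data problem with design $\hat x$ and additional noise of variance $\sigma^2$ in each sample.

### 4.2 The optimal threshold and ceiling in two-view regression

Let

$$
y=\theta\,(x\cdot u)\,v+z,\qquad u\sim\mathcal N(0,I/D_x),\quad v\sim\mathcal N(0,I/D_y),\quad z\sim\mathcal N(0,I_{D_y}).
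$$

Response entries are retained independently with probability $\rho_y$. This is the regression model of Gjølbye et al. (2026), with independent rows in place of an exactly whitened design.

Write $\alpha_x=N/D_x$, $\alpha_y=N/D_y$ and $\beta=\theta^2\rho_y$. Let $\hat X$ have rows $\hat x_k$, and put

$$
\Omega=\hat X\hat X^\top/D_x+\operatorname{diag}(\sigma_1^2,\dots,\sigma_N^2).
$$

Define $R_x^2$ and $R_y^2$ as one minus the Bayes mean squared errors of $u$ and $v$, with slowly vanishing side information. Up to $o(1)$, they bound the expected squared overlap of every unit-vector estimator. The normalized posterior means attain them (Appendix E).

**Theorem 4.2 (Optimal recovery curves).** *Fix $\theta$ and $\rho_y$. Suppose the imputation error is diffuse and $\mathbb E|x|^6\le LD_x^3$. Put $q_*=0$ if $\beta^2\,\mathbb E\operatorname{Tr}\Omega^2\le D_y$. Otherwise let $q_*$ be the unique root in $(0,1)$ of*

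$$
\frac{D_y}{1-q}=\beta^2\,\mathbb E\operatorname{Tr}\big[\Omega^2(I+\beta q\,\Omega)^{-1}\big].
$$

*Then $R_y^2=q_*+o(1)$ and*

$$
R_x^2=1-\frac1{D_x}\mathbb E\operatorname{Tr}\Big(I+\frac1{D_x}\sum_{k=1}^N\frac{\beta q_*}{1+\beta q_*\sigma_k^2}\,\hat x_k\hat x_k^\top\Big)^{-1}+o(1).
\tag{1}
$$

*Weak recovery is impossible for $\theta\le\theta_c$ and possible for $\theta\ge(1+c)\theta_c$ with any fixed $c>0$, where*

$$
\theta_c=\rho_y^{-1/2}\Big[\alpha_y\Big(\mathbb ET^2+\alpha_x\frac{\|\mathbb E\hat x\hat x^\top\|_F^2}{D_x}\Big)\Big]^{-1/4}.
$$

**The ceiling holds for all estimators.** Response retention enters only through $\theta\sqrt{\rho_y}$, so a stronger signal compensates for it. In contrast, the weight of sample $k$ in (1) never exceeds $\sigma_k^{-2}$. If all $\sigma_k^2\ge c>0$, Jensen's inequality gives, for every $\theta$,

$$
1-R_x^2\ge\big(1+\alpha_x\mathbb ET/c\big)^{-1}-o(1).
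$$

For i.i.d. standardized entries under MCAR retention $\rho_x<1$, the threshold tends to

$$
\rho_y^{-1/2}\big[\alpha_y(1+\alpha_x\rho_x^2)\big]^{-1/4}.
$$

The Marchenko–Pastur equation then evaluates the limit of (1) as $\theta\to\infty$:

$$
\kappa_{\rm opt}=\frac{1+\alpha_x\rho_x-\sqrt{(1+\alpha_x\rho_x)^2-4\alpha_x\rho_x^2}}{2\rho_x}.
$$

At $\alpha_x=2$ and $\rho_x=0.3$, this is $0.406$. The PLS-SVD ceiling of $0.462$ in Gjølbye et al. (2026) belongs to a different design. There, exact whitening before masking couples the rows and constrains the missing entries.

### 4.3 The CCA threshold under arbitrary patterns

Let $x=\Sigma_x^{1/2}g$ and $y=\Sigma_y^{1/2}g'$, with arbitrary known covariances. The vectors $g,g'$ are jointly Gaussian, each standard, with cross-covariance $\varrho\,uv^\top$ for a fixed $\varrho\in(0,1)$. The unit vectors $u,v$ are the normalized blocks of $w\sim\mathcal N(0,I)$.

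The pair of observed index sets has any law independent of the data. Let $P$ be the orthogonal projection onto the span of the columns of $\Sigma_x^{1/2}$ with observed indices, and define $P'$ likewise for $y$. Put

$$
\Lambda=\frac N{D_xD_y}\max_{\|A\|_F=\|B\|_F=1}\mathbb E\big[\operatorname{Tr}(PA)\operatorname{Tr}(P'B)\big].
$$

**Theorem 4.3 (CCA with missing entries).** *Uniformly in $M=I-S$,*

$$
i(I)-i(S)=-\tfrac12\,\mathbb E\log\Big(1-\varrho^2\,\frac{\operatorname{Tr}(PM_{uu})}{D_x}\,\frac{\operatorname{Tr}(P'M_{vv})}{D_y}\Big)+o(1).
$$

*Weak recovery is impossible if $\varrho^2\Lambda\le1$, and possible if $\liminf\varrho^2\Lambda>1$.*

For isotropic views and independent homogeneous masks, the critical correlation is $(\alpha_x\alpha_y)^{-1/4}(\rho_x\rho_y)^{-1/2}$. In general it depends on the joint law of the two patterns, and retention rates do not determine it.

## 5 Conclusion

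In the proportional regime, the information in incomplete data is determined by a Gaussian channel for the prior and a one-sample problem for the missingness mechanism. This holds for every mechanism and for dependent, non-Gaussian features with bounded fourth moments. In two-view regression, signal strength compensates for missing responses, while the imputation error of the design limits every estimator. Appendix G lists what remains open.

## A Notation and proof guide

We write $\|\cdot\|$ for the operator norm and $\mathbb E_0$ for expectation under $P_0$. Put $\varphi(x)=x\log x$ and $\Theta(x)=x\log^2(e+x)$. Both functions are convex. Constants $C$ do not depend on $d$.

We append the record $\omega$ to $\chi$, which leaves $p_w$ unchanged. The record then has density $\bar p_w=\mathbb E_0[p_w\mid\omega]$.

We use the following facts about Gaussian channels (Guo et al., 2005; Reeves et al., 2018), applied conditionally on any other observation $\mathcal D$ of $w$. Let $\Xi=\operatorname{Cov}(w\mid\mathcal D,y_h)$ and $S(h)=\mathbb E\,\Xi$. The map $h\mapsto\mathsf I(w;\mathcal D,y_h)$ is concave on $h\succeq0$, with continuous gradient $S(h)/2$. The matrix $S$ decreases in the semidefinite order when $h$ increases or observations are added. Finally,

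$$
\frac{\mathrm d}{\mathrm ds}\operatorname{Tr}S(h+sI)=-\mathbb E\|\Xi\|_F^2 .
\tag{A.1}
$$

Appendix B proves Theorem 3.3. Appendix C uses it to compute the information in one more sample, and Appendix D proves Theorem 3.4. Appendices E and F prove the consequences.

## B Gaussian projections

*Proof of Theorem 3.3.* The moment bound and Cauchy–Schwarz give $\mathbb E|\xi|^4\le L$. Replacing $\xi$ by $\xi\mathbf 1\{|\xi|\le R\}$, we may assume $|\xi|\le R$ for a fixed $R$. For an independent copy $\xi'$,

$$
\mathbb E(\xi\cdot\xi')^4\le L^2/n^2 .
\tag{B.1}
$$

**Step 1: a Stein identity suffices.** Put $\phi(u)=\mathbb E_we^{\mathrm iu\xi\cdot w}$ and $\sigma^2=\xi^\top\Sigma\xi$. Then

$$
|\phi(1)-e^{-\sigma^2/2}|\le\int_0^1|\phi'(u)+u\sigma^2\phi(u)|\,\mathrm du .
$$

The integrand is bounded. By dominated convergence, and after replacing $\xi$ by $u\xi$, it suffices to prove

$$
\mathbb E\big[a(\xi)\,(\xi\cdot w-\mathrm i\,\xi^\top\Sigma\xi)\,e^{\mathrm i\xi\cdot w}\big]\to0
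$$

for all complex functions with $|a|\le1$. Define

$$
A(w)=\mathbb E_\xi\big[a\,\xi\,e^{\mathrm i\xi\cdot w}\big],\qquad
B(w)=\mathrm i\,\mathbb E_\xi\big[a\,\xi\xi^\top e^{\mathrm i\xi\cdot w}\big].
$$

The goal becomes $\mathbb E[w\cdot A(w)-\operatorname{Tr}\Sigma B(w)]\to0$. Since $\mathbb E\xi\xi^\top\preceq\sqrt L\,I/n$, we have $|A|\le C/\sqrt n$, $\|B\|\le C/n$ and $\|B\|_F\le C/\sqrt n$.

**Step 2: $B(w)$ is close to one of finitely many matrices.** Fix $\epsilon\in(0,1)$. Consider the positive semidefinite operator $X\mapsto\mathbb E[(\xi^\top X\xi)\xi\xi^\top]$ on matrices. Its squared Hilbert–Schmidt norm is the left side of (B.1). It therefore has at most $L^2/\epsilon^4$ eigenvalues above $\epsilon^2/n$.

By Cauchy–Schwarz, the projection of $B(w)$ onto the remaining eigenspaces has Frobenius norm at most $\epsilon/\sqrt n$. Take a net in the leading eigenspaces. This gives values $B_1,\dots,B_k$ of the map $B$, with $k$ bounded in terms of $\epsilon$ and $L$, and an index $j=j(w)$ such that

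$$
\|B(w)-B_j\|_F\le3\epsilon/\sqrt n .
$$

It follows that $|\operatorname{Tr}\Sigma(B(w)-B_j)|\le3L\epsilon$. Summing the concentration hypothesis over the $k$ matrices gives $\mathbb E|w^\top B_jw-\operatorname{Tr}\Sigma B_j|=o(1)$. It remains to bound $\mathbb E[w\cdot U]$, where

$$
U=A(w)-B_jw,\qquad \mathbb E|U|^2\le C/n .
$$

**Step 3: $U$ can be decoded from a very noisy copy of $w$.** Let $y=w+g/\sqrt\epsilon$, with $g$ an independent standard Gaussian. Set

$$
\tilde A(y)=\mathbb E_\xi\big[a\,\xi\,e^{|\xi|^2/(2\epsilon)}e^{\mathrm i\xi\cdot y}\big],\qquad \hat U=\tilde A(y)-B_jy .
$$

Then

$$
\hat U-U=(B(w)-B_j)\,g/\sqrt\epsilon+\mathbb E_\xi\big[a\,\xi\,e^{\mathrm i\xi\cdot w}r_\xi\big],
$$

where $r_\xi=e^{\mathrm i\xi\cdot g/\sqrt\epsilon+|\xi|^2/(2\epsilon)}-1-\mathrm i\xi\cdot g/\sqrt\epsilon$. A Gaussian calculation gives

$$
\mathbb E_g\big[r_\xi\overline{r_{\xi'}}\big]=e^{\xi\cdot\xi'/\epsilon}-1-\xi\cdot\xi'/\epsilon .
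$$

The second term of $\hat U-U$ thus has mean square at most $C_{\epsilon,R}\,\mathbb E|\xi\cdot\xi'|^3$, which is $O(n^{-3/2})$ by (B.1). Hence

$$
\mathbb E|\hat U-U|^2\le(C\epsilon+o(1))/n .
\tag{B.2}
$$

**Step 4: little information gives little correlation.** The vector $\hat U$ is a function of $(y,j)$, and

$$
\mathsf I(w;y,j)\le\epsilon Ln/2+\log k .
$$

By subgaussianity and the Donsker–Varadhan inequality, the mean of any law $\nu$ has squared norm at most $2L\,\mathrm{KL}(\nu\,\|\,\mathrm{law}(w))$. Applying this to the conditional law of $w$ gives

$$
\mathbb E\big|\mathbb E[w\mid y,j]\big|^2\le L^2\epsilon n+2L\log k .
$$

Now write $\mathbb E[w\cdot U]=\mathbb E\big[\mathbb E[w\mid y,j]\cdot\hat U\big]+\mathbb E[w\cdot(U-\hat U)]$. By Cauchy–Schwarz and (B.2), both terms are at most $C\sqrt\epsilon+o(1)$ in modulus. Let $\epsilon\to0$. ∎

## C The information in one more sample

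### C.1 Regular likelihoods

For a nonnegative function $g_w(\omega)$ and an observation $\mathcal D$ of $w$, define

$$
\Delta(g\mid\mathcal D)=\mathbb E\,\mathbb E_0\big[\varphi(g_w)-\varphi(\mathbb E[g_w\mid\mathcal D])\big].
$$

For a fresh record, $\Delta(\bar p\mid\mathcal D)=\mathsf I(w;\omega\mid\mathcal D)$.

Take $f$ from Assumption 3.2. We may truncate it at $1/\epsilon$, because $p_w$ is uniformly integrable. The Lipschitz constant of $\Theta$ on $[0,1/\epsilon]$ is $O(\log^2(1/\epsilon))$, so the truncation gives $\mathbb E\Theta(f)\le L+1$ for small $\epsilon$. We may also mollify $f$ in $z$. Put

$$
\lambda_w(\omega)=\mathbb E_0[f(\chi,J^\top w)\mid\omega]\in[1/K,K].
$$

For every $\delta>0$, the function $\varphi$ differs from a Lipschitz function by at most $\delta(1+\Theta)$. Conditional expectations contract $L^1$ distances and preserve bounds on $\mathbb E\Theta$. Therefore

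$$
|\Delta(\bar p\mid\mathcal D)-\Delta(\lambda\mid\mathcal D)|\le\epsilon'\quad\text{for every }\mathcal D,
\tag{C.1}
$$

where $\epsilon'$ depends only on $\epsilon$ and $L$ and tends to zero with $\epsilon$. This holds under both $\pi$ and $\mathcal N(0,\Gamma)$.

Let $i_f(S)=\Delta(\lambda\mid m)$ for the Gaussian parameter $m+e$. By (C.1), $|i-i_f|\le\epsilon'$. Constants may depend on $K$ and $r$ from now on.

**Lemma C.1 (Monotone Fisher information).** *On $0\preceq S\preceq\Gamma$, the function $i_f$ has a continuous gradient $F(S)/2$ with $0\preceq F(S)\preceq CI/d$. If $S\preceq S'$, then $F(S)\succeq F(S')$.*

*Proof.* Let $u_S(m)=\mathbb E_e\lambda_{m+e}$, and note that the law of $m+e$ does not depend on $S$. Differentiate $\mathbb E\varphi(u_S(m))$ in a direction $\dot S$.

The change in the covariance of $e$ contributes $\frac12\mathbb E\langle\dot S,\varphi'(u)\nabla^2u\rangle$. The change in the covariance of $m$ contributes $-\frac12\mathbb E\langle\dot S,\varphi'(u)\nabla^2u+\varphi''(u)\nabla u\nabla u^\top\rangle$. Hence

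$$
F(S)=\mathbb E\,\mathbb E_0\big[\nabla u_S\nabla u_S^\top/u_S\big].
$$

The bound follows from $(a\cdot\nabla u_S)^2\le K^2\,\mathbb E_0[|J^\top a|^2\mid\omega]$.

For $S\preceq S'$, couple the two means as $m=m'+\mathcal N(0,S'-S)$. Then $(u_{S'},\nabla u_{S'})(m')$ is the conditional expectation of $(u_S,\nabla u_S)(m)$ given $m'$. Convexity of $(u,b)\mapsto b^2/u$ gives the order. ∎

### C.2 Replacing the posterior by a Gaussian

Let $w^1,w^2,\dots$ be independent draws from the posterior given $\mathcal D$. Let $S=\mathbb E\operatorname{Cov}(w\mid\mathcal D)$ and $M=\Gamma-S$. Call a sequence of observations **concentrated** if

$$
\sup_{\|B\|\le1}\mathbb E\big|w^{1\top}Bw^2-\operatorname{Tr}BM\big|=o(d).
$$

**Lemma C.2.** *If $\mathcal D$ is concentrated, then $\Delta(\lambda\mid\mathcal D)=i_f(S)+o(1)$. Consequently $\mathsf I(w;\omega\mid\mathcal D)=i(S)+o(1)$.*

*Proof.* Fix $k$. The stacked vector $(w^1,\dots,w^k)$ is subgaussian with constant $kL$, by Hölder's inequality. Its covariance has diagonal blocks $\Gamma$ and off-diagonal blocks $M$. This is also the covariance of $(m+e^1,\dots,m+e^k)$, where the $e^a$ are independent copies of $e$.

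Its quadratic forms concentrate. For off-diagonal blocks this is the hypothesis. For diagonal blocks, apply Assumption 3.1 to $|B^{1/2}w|$ with $0\preceq B\preceq I$, and split a general symmetric $B$ into positive and negative parts.

Draw $\omega$ under $P_0$, and draw completions $\chi^1,\dots,\chi^k$ independently given $\omega$. Then

$$
\mathbb E\,\mathbb E_0\big(\mathbb E[\lambda_w\mid\mathcal D]\big)^k=\mathbb E\prod_{a=1}^kf\big(\chi^a,J(\chi^a)^\top w^a\big).
\tag{C.2}
$$

For fixed $u_1,\dots,u_k\in\mathbb R^r$, the vector $\xi=(J(\chi^a)u_a)_{a\le k}$ satisfies the moment condition of Theorem 3.3, by Minkowski's inequality. Given the completions, the characteristic functions of the two arrays

$$
\big(J(\chi^a)^\top w^a\big)_{a\le k}\qquad\text{and}\qquad\big(J(\chi^a)^\top(m+e^a)\big)_{a\le k}
$$

therefore differ by $o(1)$ in mean, at each argument.

Both arrays have bounded second moments. Convolve their conditional laws with $\mathcal N(0,\delta I)$. Fourier inversion and tightness show that the expected total variation distance between the smoothed laws tends to zero. Letting $\delta\to0$, the expected bounded-Lipschitz distance between the original conditional laws tends to zero.

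The product in (C.2) is bounded and Lipschitz. Each moment of $\mathbb E[\lambda_w\mid\mathcal D]$ thus agrees with that of $u_S(m)$, up to $o(1)$. The same argument with $w^1=\dots=w^k=w$ compares $\lambda_w$ with $\lambda_{m+e}$. Approximating $\varphi$ by polynomials on $[1/K,K]$ proves the first claim. The second follows from (C.1). ∎

## D Proof of the information formula

### D.1 Reduction to a Poisson model

Given $w$, let $\Pi_t$ be a Poisson process of records with intensity $tN\lambda_w\,\mathrm dP_0$. Put $\mathcal D=(\Pi_t,y_h)$ and $\mathcal I(t,h)=\mathsf I(w;\mathcal D)$. Let $S(t,h)$ be the corresponding error covariance.

Relative to intensity $tN\,\mathrm dP_0$ and pure Gaussian noise, the log-likelihood ratio of $\mathcal D$ is

$$
\ell=\log\int\exp\Big(\sum_{\omega\in\Pi_t}\log\lambda_{w'}(\omega)-tN\,\mathbb E_0(\lambda_{w'}-1)+y_h^\top h^{1/2}w'-\tfrac12w'^\top hw'\Big)\pi(\mathrm dw').
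$$

Adding a point $\omega$ changes $\ell$ by $\log\hat\lambda(\omega)$, where $\hat\lambda=\mathbb E[\lambda_w\mid\mathcal D]$. Differentiating the Poisson weights gives

$$
\partial_t\mathbb E\ell=N\,\mathbb E\,\mathbb E_0[\varphi(\hat\lambda)-\hat\lambda+1].
$$

For the likelihood ratio given $w$, the same formula holds with $\lambda_w$ in place of $\hat\lambda$. Subtracting shows that $\mathcal I$ is continuously differentiable, with

$$
\partial_t\mathcal I=N\,\Delta(\lambda\mid\mathcal D)\in[0,Cd],\qquad \nabla_h\mathcal I=\tfrac12S(t,h).
\tag{D.1}
$$

In the original model, each record adds at most $L$ to the information. Replacing $N$ by a Poisson variable of mean $N$ thus costs $O(\sqrt N)$.

Next observe two conditionally independent processes, with intensities $(1-u)N\bar p_w$ and $uN\lambda_w$. The derivative of the information in $u$ is $N$ times the difference of the corresponding values of $\Delta$. By (C.1),

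$$
|\mathcal I_N(h_0)-\mathcal I(1,h_0)|\le\epsilon'N+O(\sqrt N).
$$

Since also $|i-i_f|\le\epsilon'$, it suffices to prove Theorem 3.4 for $\mathcal I(1,h_0)$, with $i_f$ in place of $i$.

### D.2 The approximate Hamilton–Jacobi equation

The estimates of this subsection are uniform over $t\in[0,1]$ and over $h\succeq0$ of bounded norm. Here $m=\mathbb E[w\mid\mathcal D]$.

**Lemma D.1.** *$\mathbb E|\ell-\mathbb E\ell|=o(d)$.*

*Proof.* Adding or removing a point changes $\ell$ by at most $\log K$. The gradient of $\ell$ in $y_h$ is $h^{1/2}m$. The Poisson and Gaussian Poincaré inequalities (see Last and Penrose, 2017, for the former) give $\mathbb E\operatorname{Var}(\ell\mid w)\le Cd$.

Let $g(w)=\mathbb E[\ell\mid w]$. The processes for $w$ and $w'$ can be coupled so that the expected number of points in which they differ is at most

$$
N\,\mathbb E_0|\lambda_w-\lambda_{w'}|\le C\sqrt d\,|w-w'| .
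$$

Since $\ell$ is convex in $y_h$, changing first $y_h$ and then the process gives

$$
g(w')\ge g(w)-C\big(\sqrt d+\mathbb E[\,|m|\mid w]\big)|w-w'| .
$$

Thus $g$ is $C(1+R)\sqrt d$-Lipschitz on the set where $\mathbb E[\,|m|\mid w]\le R\sqrt d$. This set has probability at least $1-L/R^2$. Extend $g$ from it with the same Lipschitz constant, apply Assumption 3.1, and let $R\to\infty$. It follows that two independent copies of $\ell$ differ by $o_P(d)$.

Finally, subgaussianity bounds $\ell$ above and Jensen's inequality bounds it below, giving $|\ell|\le C(d+|\Pi_t|+|y_h|^2)$. Hence $\ell/d$ is bounded in $L^2$, and the convergence holds in $L^1$. ∎

**Lemma D.2.** *We have*

$$
\int_0^1\big|\partial_t\mathcal I(t,h+sI)-N\,i_f(S(t,h+sI))\big|\,\mathrm ds=o(d).
\tag{D.2}
$$

*Proof.* Choose $\gamma\to0$ with $\gamma\ge d^{-1/2}$, such that the quantity in Lemma D.1 is at most $\gamma^2d$.

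For $0\preceq B\preceq I$, add an independent observation $\sqrt\gamma B^{1/2}w+Z'$. The new log-likelihood ratio $\ell'$ has the law of $\ell$ at $(t,h+\gamma B)$. Therefore $\zeta=\mathbb E[\ell'\mid\mathcal D]-\ell$ satisfies $\mathbb E|\zeta-\mathbb E\zeta|\le2\gamma^2d$.

Let $m_u$ be the posterior mean when the added observation has strength $u$. The Gaussian gradient formula, applied to the posterior given $\mathcal D$, yields

$$
\frac{2\zeta}\gamma=m^\top Bm+\frac1\gamma\int_0^\gamma\mathbb E\big[(m_u-m)^\top B(m_u-m)\mid\mathcal D\big]\,\mathrm du .
$$

The last term is nonnegative, and its mean is at most $b(h):=\operatorname{Tr}[S(t,h)-S(t,h+\gamma I)]$. Thus

$$
\mathbb E\big|m^\top Bm-\mathbb E\,m^\top Bm\big|\le4\gamma d+2b(h).
$$

Up to a factor of two, this extends to all $\|B\|\le1$, by symmetrizing and splitting $B$. Given $\mathcal D$, the variable $w^{1\top}Bw^2$ has mean $m^\top Bm$ and variance at most $2|m|^2\|\Xi\|_F+\|\Xi\|_F^2$.

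Now replace $h$ by $h+sI$. Telescoping and (A.1) give

$$
\int_0^1b(h+sI)\,\mathrm ds\le\gamma Ld,\qquad\int_0^1\mathbb E\|\Xi\|_F^2\,\mathrm ds\le Ld .
$$

Outside a set of $s$ of measure $2L\sqrt\gamma$, we have $b\le\sqrt\gamma\,d$ and $\mathbb E\|\Xi\|_F^2\le d/\sqrt\gamma=o(d^2)$. Every sequence of such points is concentrated. By Lemma C.2 and (D.1), the integrand in (D.2) is uniformly $o(d)$ at these points. Elsewhere it is $O(d)$. ∎

### D.3 The candidate solution

Choose a constant $\kappa\ge2+\sup_SN\|F(S)\|$, and let $\mathcal H=\{0\preceq h\preceq\kappa I\}$. Let $\mathcal R_\kappa\le\mathcal R$ be defined by restricting the supremum to $\mathcal H$. Put

$$
G(t,h)=\min_{0\preceq S\preceq\Gamma}\big\{tN\,i_f(S)+\tfrac12\langle h,S\rangle+\mathcal R_\kappa(S)\big\}.
$$

This function is jointly concave. For $h\in\mathcal H$ we have $G(0,h)=\mathcal I_0(h)$, with the minimum attained at $S(0,h)$.

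The restriction to $\mathcal H$ does not change $G(1,h_0)$. To see this, let $S$ be a minimizer, and put $\bar h=h_0+NF(S)$ and $S'=S(0,\bar h)$. Optimality along the segment from $S$ to $S'$, together with convexity of $\mathcal R_\kappa$, gives

$$
\mathcal R_\kappa(S)\le\mathcal R_\kappa(S')+\tfrac12\langle\bar h,S'-S\rangle=\mathcal I_0(\bar h)-\tfrac12\langle\bar h,S\rangle .
$$

So $\bar h$ attains $\mathcal R_\kappa(S)$. Since $\bar h\prec\kappa I$, concavity makes it a maximizer over all $h\succeq0$. Hence $\mathcal R(S)=\mathcal R_\kappa(S)$.

It remains to prove $\mathcal I(1,h_0)=G(1,h_0)+o(d)$.

### D.4 The upper bound

Fix $\delta\in(0,1)$, and write $\operatorname{av}$ for the average over $s\in[0,\delta]$. Put

$$
\tilde{\mathcal I}(t,h)=\operatorname{av}\mathcal I(t,h+sI),\qquad S_s=S(t,h+sI),\qquad\tilde S=\operatorname{av}S_s=2\nabla_h\tilde{\mathcal I}.
$$

For $u\in[0,1]$, let $F_{u,s}=F(\tilde S+u(S_s-\tilde S))$. The matrix $S_s$ decreases in $s$, so $F_{u,s}$ increases in $s$ by Lemma C.1. The inner product of two positive semidefinite matrices is nonnegative. Therefore

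$$
\operatorname{av}i_f(S_s)-i_f(\tilde S)
=\frac12\int_0^1\operatorname{av}\langle F_{u,s},S_s-\tilde S\rangle\,\mathrm du
=\frac14\int_0^1\operatorname{av}_{s,s'}\langle F_{u,s}-F_{u,s'},S_s-S_{s'}\rangle\,\mathrm du\le0 .
$$

With (D.2), this gives, uniformly on $[0,1]\times\mathcal H$,

$$
\partial_t\tilde{\mathcal I}\le N\,i_f(\tilde S)+o(d).
\tag{D.3}
$$

Fix any $0\preceq S\preceq\Gamma$, and solve backward from $h(1)=h_0$ the equation

$$
\dot h=-N\int_0^1F\big(S+u(\tilde S(t,h)-S)\big)\,\mathrm du .
$$

The right side is continuous, bounded and negative semidefinite. Extend it to all symmetric $h$ by taking positive parts. Peano's theorem gives a solution, which stays in $\mathcal H$ by the choice of $\kappa$.

Along this path, $\frac12\langle\dot h,\tilde S-S\rangle=N\,i_f(S)-N\,i_f(\tilde S)$. By (D.3),

$$
\frac{\mathrm d}{\mathrm dt}\Big[\tilde{\mathcal I}(t,h(t))-\tfrac12\langle h(t),S\rangle\Big]\le N\,i_f(S)+o(d).
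$$

Integrate, and use $0\le\tilde{\mathcal I}-\mathcal I\le L\delta d$. We obtain

$$
\mathcal I(1,h_0)\le N\,i_f(S)+\tfrac12\langle h_0,S\rangle+\mathcal R_\kappa(S)+L\delta d+o(d).
$$

Minimize over $S$ and let $\delta\to0$.

### D.5 The lower bound

Fix a small $\delta>0$. Let $(t,h,s)$ minimize

$$
\Phi(t,h,s)=\mathcal I(t,h+sI)-G(t,h)+\delta d\,t+d(s-\delta)^2/\delta^2
$$

over $[0,1]\times\mathcal H\times[0,2\delta]$, and put $S=S(t,h+sI)$. We show that $t=o(1)$.

**Step 1: the error covariance varies little near the minimizer.** Since $0\le\partial_s\mathcal I\le Ld/2$, we have $s\in[\delta/2,\delta]$ for small $\delta$. Put $a(\sigma)=\mathcal I(t,h+(s+\sigma)I)$. Minimality in $s$ and concavity give

$$
-d\sigma^2/\delta^2\le a(\sigma)-a(0)-\tfrac12\sigma\operatorname{Tr}S\le0\qquad(|\sigma|\le\delta/2).
\tag{D.4}
$$

Fix $\tau>0$ small relative to $\delta$ and $\kappa$. Set $\sigma=\sqrt\tau$ and $t'=(1-\tau)t$, and define

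$$
S_-=S(t,h+(s+\sigma)I),\qquad S_+=S(t',h+(s-\sigma)I).
$$

By concavity and (D.1),

$$
\tfrac12\sigma\operatorname{Tr}S_-\ge a(2\sigma)-a(\sigma),\qquad
\tfrac12\sigma\operatorname{Tr}S_+\le a(-\sigma)-a(-2\sigma)+Cd\tau .
$$

With (D.4), this gives $\operatorname{Tr}(S_+-S_-)\le C_\delta d\sqrt\tau$.

Consider any point whose time lies in $[t',t]$ and whose matrix argument is within $\sigma$ of $h+sI$ in operator norm. By monotonicity, its error covariance lies between $S_-$ and $S_+$. It is therefore within $C_\delta d\sqrt\tau$ of $S$ in trace norm.

**Step 2: move toward the initial condition.** Let $\bar h\in\mathcal H$ attain $\mathcal R_\kappa(S)$. Put

$$
h'=(1-\tau)h+\tau\bar h\in\mathcal H,\qquad X=tN\,i_f(S)+\tfrac12\langle h-\bar h,S\rangle .
$$

Integrate the derivatives of $\mathcal I$ along the segment from $(t',h'+(s+s')I)$ to $(t,h+(s+s')I)$, and average over $s'\in[0,\tau^2]$. These segments lie in the region of Step 1. By Lemma C.1, $N\,i_f$ is $C$-Lipschitz in trace norm. Hence (D.2) gives

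$$
\mathcal I(t,h+sI)-\mathcal I(t',h'+sI)\ge\tau X-C_\delta d\tau^{3/2}-o(d).
$$

Concavity gives $G(t',h')\ge(1-\tau)G(t,h)+\tau\mathcal I_0(\bar h)$. Using $S$ in the definition of $G$ gives $G(t,h)\le X+\mathcal I_0(\bar h)$. Together these yield

$$
G(t,h)-G(t',h')\le\tau X .
$$

By minimality,

$$
0\ge\Phi(t,h,s)-\Phi(t',h',s)\ge\delta d\,\tau t-C_\delta d\tau^{3/2}-o(d).
$$

Since $\tau$ is arbitrarily small, $t=o(1)$.

**Step 3: conclusion.** We now have $\min\Phi\ge\mathcal I_0(h)-G(0,h)-Cd\,t=-o(d)$. Evaluating $\Phi$ at $(1,h_0,\delta)$ gives

$$
\mathcal I(1,h_0)\ge G(1,h_0)-(1+L)\delta d-o(d).
$$

Letting $\delta\to0$ completes the proof of Theorem 3.4. ∎

## E Bayes risk and weak recovery

*Proof of Corollary 3.5.* Theorem 3.4 holds for every sequence of sample sizes proportional to $d$. Its error is therefore uniform over sample sizes between $N/2$ and $2N$. Let $\varepsilon\to0$ so slowly that this error is $o(\varepsilon d)$ and $\varepsilon d\to\infty$.

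(a) Concavity gives

$$
\mathcal I_N(\varepsilon I+\varepsilon B)-\mathcal I_N(\varepsilon I)\le\tfrac\varepsilon2\langle B,S_\varepsilon\rangle\le\mathcal I_N(\varepsilon I)-\mathcal I_N(\varepsilon I-\varepsilon B).
$$

Let $S_\pm$ attain the infimum at $h_0=\varepsilon I\pm\varepsilon B$ to within one. Both are near-minimizers. By Theorem 3.4, the left side is at least $\frac\varepsilon2\langle B,S_+\rangle-o(\varepsilon d)$, and the right side is at most $\frac\varepsilon2\langle B,S_-\rangle+o(\varepsilon d)$.

(b) The map $n\mapsto\mathcal I_n(0)$ is concave, because the records are i.i.d. given $w$. Repeat the argument with sample sizes $N\pm\lceil\varepsilon N\rceil$.

(c) For a unit vector $\hat w$ computed from the records, the estimator $\hat w\hat w^\top y_{\varepsilon I}/\sqrt\varepsilon$ has risk $\operatorname{Tr}\Gamma-\mathbb E(\hat w\cdot w)^2+1/\varepsilon$. Hence

$$
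\mathbb E(\hat w\cdot w)^2\le\operatorname{Tr}(\Gamma-S_\varepsilon)+o(d).
\tag{E.1}
$$

With (a), this proves impossibility. The same bound holds for each block of $w$. Conversely, the posterior mean $m$ with side information satisfies $\mathbb E(w\cdot m/|m|)^2\ge\mathbb E|m|^2$, again blockwise. This justifies the interpretation of $R_x^2$ and $R_y^2$ in Section 4.2.

For the positive statement, suppose that along a subsequence, posterior draws given the records satisfy

$$
\mathbb E(w^1\cdot w^2)^2=\mathbb E\big\|\mathbb E[ww^\top\mid\omega_1,\dots,\omega_N]\big\|_F^2=o(d^2).
$$

By Jensen's inequality, the same holds for every smaller sample size. This quantity bounds $\mathbb E(w^{1\top}Bw^2)^2$ for $\|B\|\le1$. All these observations are therefore concentrated, with $\operatorname{Tr}M=o(d)$.

By Lemmas C.1 and C.2 and by (C.1), every record adds $i(\Gamma)+o(1)$ to the information. Since $\mathcal R(\Gamma)=0$, this gives $\mathcal I_N(0)=\mathcal P(\Gamma)+o(d)$, contrary to the hypothesis. So $\mathbb E(w^1\cdot w^2)^2\ge c'd^2$. By Cauchy–Schwarz and the moment bounds on $|w|$, a normalized posterior draw achieves weak recovery. ∎

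## F The models of Sections 3 and 4

### F.1 Verification of Assumption 3.2

We use the following reference laws and indices.

- *Multi-index regression.* Under $P_0$, $y$ is independent of $x$ and is either uniform on the labels or pure noise. The indices are $W^\top x/\sqrt D$.
- *Latent factors.* Under $P_0$, the stacked views $x\sim\mathcal N(0,\Sigma)$ are independent of $z$. With $c=W^\top\Sigma^{-1}x/\sqrt D$, the density is $\exp\big(z\cdot c-z^\top W^\top\Sigma^{-1}Wz/(2D)\big)$.
- *Two-view regression.* Here $w=(\sqrt{D_x}\,u,\sqrt{D_y}\,v)$. Under $P_0$, $y\sim\mathcal N(0,I)$ is independent of $x$. With $a=x\cdot u$ and $c=y\cdot v$, the density is $\exp(\theta ac-\theta^2a^2|v|^2/2)$.
- *CCA.* Under $P_0$, $g$ and $g'$ are independent. The density is $f_\varrho(g\cdot u,g'\cdot v)$. Here $f_\varrho$ is the density of a standard Gaussian pair with correlation $\varrho$, relative to an independent pair.

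In each case the features satisfy the fourth-moment bound. The norms and Gram matrices of $w$ concentrate around the same values under $\pi$ and $\mathcal N(0,\Gamma)$. Up to $o_P(1)$, $p_w$ is therefore a continuous function of the indices and of finitely many tight variables that do not involve $w$.

The quantity $\mathbb E\Theta(p_w)$ is the mean of $\log^2(e+p_w)$ under the true law, which the fourth moments bound. Thus $p_w$ is uniformly integrable. Clipping it, and then approximating by a Lipschitz function on a large compact set, gives Assumption 3.2.

### F.2 Evaluating the one-sample information

For $m\sim\mathcal N(0,M)$ and $e\sim\mathcal N(0,\Gamma-M)$, put $H(M)=\mathbb E\,\mathbb E_0\varphi(\mathbb E_e\bar p_{m+e})$. Then

$$
i(S)=H(\Gamma)-H(\Gamma-S).
$$

**Lemma F.1.** *In the models above, write $p_w=f(J^\top w)+o_P(1)$, where the continuous function $f$ may also depend on an observed label. Suppose that two independent completions of $\omega$ under $P_0$ satisfy*

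$$
J(\chi^1)^\top\Gamma J(\chi^1)=Q_0(\omega)+o_P(1),\qquad J(\chi^1)^\top MJ(\chi^2)=Q(\omega)+o_P(1),
$$

*with $0\preceq Q\preceq Q_0$. Given $\omega$, draw $z'\sim\mathcal N(0,Q)$ and $z''\sim\mathcal N(0,Q_0-Q)$ independently. If $\mathbb E\Theta(f(z'+z''))$ is bounded, then*

$$
H(M)=\mathbb E\varphi\big(\mathbb E_{z''}f(z'+z'')\big)+o(1).
$$

*Proof.* By the argument for (C.1), we may replace $f$ by a bounded Lipschitz function, and then $\varphi$ by a polynomial. As in (C.2), each moment on either side is the mean of a product of values of $f$ at a conditionally Gaussian array. The conditional covariances of the two arrays differ by $o_P(1)$. ∎

The lemma applies to every sequence $M$, so the resulting estimates are uniform in $M$. Its integrability hypothesis holds below by the bounds of Appendix F.1.

*Proof of Proposition 4.1.* Let $x^1,x^2$ be independent completions of $o$, and put $V_o=\operatorname{Cov}(x\mid o)$. Given $o$, the second moments of $(x^1-\hat x)^\top M(x^2-\hat x)$ and $\hat x^\top M(x^1-\hat x)$ are at most $\|V_o\|_F^2$ and $|\hat x|^2\|V_o\|_F$.

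Diffuseness therefore gives $Q_0=T$ and $Q=\hat x^\top M\hat x/D$. By Lemma F.1, $H(I-S)$ is, up to $o(1)$, the mean divergence of the law of $y$ given $(z_1,o)$ from its reference law. For $H(I)$ one conditions on $(z_1+z_2,o)$ instead. The difference is $\mathsf I(z_2;y\mid z_1,o)$. ∎

For the standard Gaussian prior, $\mathcal I_0(h)=\frac12\log\det(I+h)$. With $M=I-S$,

$$
\mathcal R(S)=\tfrac12(\operatorname{Tr}S-d-\log\det S)=\sum_{j\ge2}\frac{\operatorname{Tr}M^j}{2j}.
\tag{F.1}
$$

By Fischer's inequality, deleting the off-diagonal blocks of $S$ cannot increase $\mathcal R$.

### F.3 Two-view regression

*Proof of Theorem 4.2.* Put $q=\operatorname{Tr}M_{vv}/D_y$ and $V=\sigma^2+\hat x^\top S_{uu}\hat x/D_x$. Under $P_0$, two completions of $y$ share their observed entries and are independent of $x$. With the preceding calculation, Lemma F.1 applies to

$$
f(a,c)=e^{\theta ac-\theta^2a^2/2},\qquad Q_0=\operatorname{diag}(T,1),\qquad Q=\operatorname{diag}(T-V,\rho_yq).
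$$

Averaging over $z''$ leaves the density of $\mathcal N(\sqrt{\beta q}\,a',1+\beta qV)$ relative to $\mathcal N(0,1)$, where $a'\sim\mathcal N(0,T-V)$. Hence $H(M)=\frac12\mathbb E[\beta qT-\log(1+\beta qV)]+o(1)$, and

$$
i(S)=\tfrac12\mathbb E\big[\beta(1-q)T+\log(1+\beta qV)-\log(1+\beta\sigma^2)\big]+o(1).
$$

Take $h_0=\varepsilon_uI\oplus\varepsilon_vI$. By (F.1), we may restrict the infimum to block-diagonal $S$ with $S_{vv}=(1-q)I$.

To minimize over $S_{uu}$, put $s=\beta q$ and consider the linear model with record

$$
\big(o,\ \sqrt s\,\hat x\cdot u+\mathcal N(0,1+s\sigma^2)\big).
$$

It satisfies Assumption 3.2 as in Appendix F.1, because $\hat x$ has bounded fourth moments. Its one-sample information is exactly $\frac12\mathbb E[\log(1+sV)-\log(1+s\sigma^2)]$. Its mutual information, with side observation, is exactly

$$
\mathcal L(s,\varepsilon_u)=\tfrac12\mathbb E\log\det\Big((1+\varepsilon_u)I+\frac1{D_x}\sum_k\frac{s\,\hat x_k\hat x_k^\top}{1+s\sigma_k^2}\Big).
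$$

Theorem 3.4 for this model, applied along any sequence $s\in[0,\beta]$, evaluates the infimum over $S_{uu}$. Thus $\mathcal I_N(h_0)=\min_q\Psi(q,\varepsilon_u,\varepsilon_v)+o(d)$, where

$$
\Psi=\mathcal L(\beta q,\varepsilon_u)+\frac N2\mathbb E\Big[\beta(1-q)T+\log\frac{1+\beta q\sigma^2}{1+\beta\sigma^2}\Big]+\frac{D_y}2\big[\varepsilon_v(1-q)-q-\log(1-q)\big].
$$

We have $N\,\mathbb ET=\mathbb E\operatorname{Tr}\Omega$ and

$$
\mathcal L(s,0)+\tfrac N2\mathbb E\log(1+s\sigma^2)=\tfrac12\mathbb E\log\det(I+s\Omega).
$$

At $\varepsilon_u=\varepsilon_v=0$, it follows that

$$
\partial_q\Psi=\tfrac12\,q\,b(q),\qquad b(q)=\frac{D_y}{1-q}-\beta^2\,\mathbb E\operatorname{Tr}\big[\Omega^2(I+\beta q\Omega)^{-1}\big].
$$

Since $b'\ge D_y$, the unique minimizer is $q_*$, and

$$
\Psi(q,0,0)-\Psi(q_*,0,0)\ge D_y|q-q_*|^3/12 .
\tag{F.2}
$$

The derivatives of $\Psi$ in $\varepsilon_u$ and $\varepsilon_v$ are $O(d)$, and they are $O(d)$-Lipschitz in all three variables. For $\varepsilon_u,\varepsilon_v\le2\varepsilon\to0$, (F.2) therefore gives

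$$
\min_q\Psi=\Psi+\varepsilon_u\partial_{\varepsilon_u}\Psi+\varepsilon_v\partial_{\varepsilon_v}\Psi+o(\varepsilon d),
$$

with the right side evaluated at $(q_*,0,0)$. Insert this into the concavity bounds of Appendix E(a), taking $B$ to be either block projection. The two block errors are $2\partial_{\varepsilon_u}\Psi$ and $2\partial_{\varepsilon_v}\Psi$, up to $o(d)$. These give the stated formulas for $R_x^2$ and $R_y^2$.

For the threshold, independence of the rows gives

$$
\mathbb E\operatorname{Tr}\Omega^2=N\,\mathbb ET^2+N(N-1)\|\mathbb E\hat x\hat x^\top\|_F^2/D_x^2 .
$$

If $\theta\le\theta_c$, then $q_*=0$, and (E.1) rules out weak recovery.

If $\theta\ge(1+c)\theta_c$, then $b(0)\le-c'd$. Expanding the trace over one, two and three distinct rows gives $\mathbb E\operatorname{Tr}\Omega^3=O(d)$. This uses $\mathbb ET^3=O(1)$ and $\|\mathbb E\hat x\hat x^\top\|=O(1)$. So $b'=O(d)$ on $[0,1/2]$, and $q_*$ is bounded away from zero. Since $\Psi(0,0,0)=\mathcal P(I)+o(d)$, (F.2) and Corollary 3.5(c) give weak recovery. ∎

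### F.4 Canonical correlation analysis

*Proof of Theorem 4.3.* The record is equivalent to the pattern together with $(Pg,P'g')$. Lemma F.1 applies with $Q_0=I_2$ and $Q=\operatorname{diag}(s,s')$, where

$$
s=\operatorname{Tr}(PM_{uu})/D_x,\qquad s'=\operatorname{Tr}(P'M_{vv})/D_y .
$$

Mehler's formula reads $f_\varrho(a,c)=\sum_k\varrho^k\mathrm h_k(a)\mathrm h_k(c)$, in orthonormal Hermite polynomials. Averaging over $z''$ turns it into $f_{\varrho\sqrt{ss'}}$, evaluated at the standardized coordinates of $z'$. Hence $H(M)=-\frac12\mathbb E\log(1-\varrho^2ss')+o(1)$, which is the first claim.

Suppose $\varrho^2\Lambda\le1$. Since $\operatorname{Tr}P\le D_x$, Jensen's inequality gives $s^k\le\operatorname{Tr}(PM_{uu}^k)/D_x$, and likewise for $s'$. Therefore

$$
-\frac N2\mathbb E\log(1-\varrho^2ss')
\le\sum_{k\ge1}\frac{\varrho^2\Lambda}{2k}\|M_{uu}^k\|_F\|M_{vv}^k\|_F
\le\sum_{k\ge1}\frac{\operatorname{Tr}M_{uu}^{2k}+\operatorname{Tr}M_{vv}^{2k}}{4k}.
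$$

The right side is the sum of the even terms of (F.1) for the two blocks. It follows that

$$
\mathcal P(S)-\mathcal P(I)\ge\tfrac16\big(\operatorname{Tr}M_{uu}^3+\operatorname{Tr}M_{vv}^3\big)-o(d).
$$

Every near-minimizer thus has $\operatorname{Tr}M=o(d)$, and weak recovery is impossible.

Suppose instead that $\varrho^2\Lambda\ge1+c$. The maximizers $A,B$ in the definition of $\Lambda$ can be taken symmetric. They can then be taken positive semidefinite, because $|\operatorname{Tr}PA|\le\operatorname{Tr}P|A|$. They satisfy

$$
\Lambda A=\frac N{D_xD_y}\mathbb E\big[P\operatorname{Tr}(P'B)\big]
$$

and the corresponding equation for $B$. Hence $\|A\|,\|B\|=O(d^{-1/2})$.

For a small fixed $\tau>0$, the matrix $M=\tau\sqrt d\,(A\oplus B)$ is admissible, and

$$
\mathcal P(I-M)-\mathcal P(I)\le\tfrac12(1-\varrho^2\Lambda)\tau^2d+C\tau^3d+o(d)\le-c'd .
$$

Corollary 3.5(c) gives weak recovery. ∎

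## G Limitations

The prior, the feature distribution and the mechanism are taken as known. The impossibility statements remain valid when they are unknown, but we do not quantify the additional cost of estimating them. We also do not claim that the optimal risks can be attained in polynomial time.

Attainment of the mean squared error uses vanishing side information. The lower bounds, the log-loss and the weak recovery thresholds concern the records alone.

The samples are independent, which excludes designs that are whitened exactly before masking. The fourth-moment condition excludes very sparse features and covariances with diverging eigenvalues. The proofs give no useful rate for the $o(d)$ error.
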